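# Adaptive Sampling with the Optimal Leading Constant for General Rule Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AdaSelect of Domingo, Gavaldà and Watanabe finds, with probability $1-\delta$, one of $n$ rules whose utility is within a factor $1-\epsilon$ of the best. If $w$ is the unknown normalized best utility, the leading term of its sample size is $2\ln(n/\delta)/(\epsilon w)^2$. We determine the smallest possible leading term as $\epsilon\to0$ and $n/\delta\to\infty$, for small $w$ and arbitrary dependence among the rules. The optimal numerator is $2\ln(n^{1/3}/\delta)$ when $n\le\delta^{-9}$, and $\frac12(\sqrt{\ln n}+\sqrt{\ln(1/\delta)})^2$ otherwise. We also find the sharp iterated-logarithm cost of not knowing $w$, which does not depend on $\epsilon$. For fixed $\epsilon$, our upper and lower bounds on the leading term are within a factor $9/8$. The algorithm adds covariance-dependent bonuses to the empirical utilities. We show that the usual method of returning the empirically best rule of a sample is not optimal.

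**Keywords:** adaptive sampling, rule selection, sample complexity, concentration bounds, reverse hypercontractivity

## 1. Introduction

Many data mining programs repeatedly pick a good rule from a list of candidates. On a large database the choice is made from a random sample, and the sample size then governs the cost of the program. It is therefore natural to ask exactly how many examples a reliable choice needs.

Domingo, Gavaldà and Watanabe (2002) formalized the task as *General Rule Selection*. Given a set $H$ of $n$ rules and a utility function $U$, one must find, with probability $1-\delta$, a rule $h$ with $U(h)\ge(1-\epsilon)U(h_\star)$, where $h_\star$ is the best rule. Let $w\in(0,1]$ be the normalized value of $U(h_\star)$, and put
$$N=\ln n,\qquad L=\ln(1/\delta),\qquad \Lambda=\ln\ln(e/w).$$
Their algorithm AdaSelect does not know $w$. Its best version checks a stopping condition on a geometric grid of ratio $q>1$ and uses about
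$$\frac{2q}{(\epsilon w)^2}\Bigl(N+L+2\ln\ln\frac1{\epsilon w}+O_q(1)\Bigr)$$
examples.

We give an algorithm, BonusSelect, for the same problem. As $\epsilon\to0$ and $n/\delta\to\infty$, its sample size is at most
$$\frac{1+o(1)}{w^2}\max\Bigl\{\frac{\Phi_0}{\epsilon^2},\ \frac\Lambda2\Bigr\},
\qquad
\Phi_0=\begin{cases}2(L+N/3),&N\le 9L,\\[2pt] \frac12(\sqrt N+\sqrt L)^2,&N\ge 9L.\end{cases}\tag{1}$$
Both terms are optimal, including their constants: the first for all small $w$, and the second at almost all scales of $w$.

For arbitrary $\epsilon$, the numerator of our leading term is essentially at most
$$\Phi_1=\tfrac12(\sqrt L+\sqrt{L+N})^2\le\tfrac98\Phi_0 .$$
We prove that $\Phi_1$ is optimal as $\epsilon\to1$, and for every $\epsilon$ when $N/L$ tends to $0$ or $\infty$. For a sample of fixed size, $\Phi_1$ is what a careful use of the Hoeffding bound gives. Our main contribution is to go below it, to the exact optimum $\Phi_0$.

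Several lines of earlier work are related. Scheffer and Wrobel (2002) extended sequential rule selection to further utilities. Mnih et al. (2008) made stopping rules depend on variances, and Saad et al. (2023) used covariances to eliminate candidates. Their gap-dependent bounds can be smaller than ours on particular instances, but they do not give the optimal guarantee in terms of $w$. For estimating a single mean, Dagum et al. (2000) and Narayanan et al. (2024) obtained optimality up to constant factors. Iterated-logarithm stopping boundaries are well known (see Zhao et al., 2016; Howard et al., 2021), and their necessity is due to Farrell (1964). Our treatment of $\Lambda$ adapts these ideas, together with the idea of Dagum et al. of first locating the unknown scale roughly.

Exact constants are known in other regimes. These include a fixed number of candidates with $\delta\to0$ (Dudewicz, 1969; Garivier and Kaufmann, 2016; Degenne and Serré, 2026) and many independent Gaussian candidates (see Jacobovic and Zuk, 2017). Kontorovich and Pinelis (2019) found exact lower bounds on the expected excess risk of VC classes. The second branch of $\Phi_0$ corresponds to the classical error exponent for orthogonal signals, and we borrow the fractional moment method of Gallager (1965). To our knowledge, the first branch is new, as is the attainability of $\Phi_0$ under arbitrary unknown dependence.

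Section 2 explains the idea informally. Section 3 presents the algorithm and proves its reliability and complexity. Section 4 proves the lower bounds, Section 5 gives two applications, and Section 6 concludes.

## 2. Why bonuses help

This section gives intuition only. Call a rule of largest empirical utility the *leader*. With $t$ examples, the best rule may be underestimated by $\sqrt{L/2t}$, and one of its rivals may be overestimated by $\sqrt{(L+N)/2t}$. The sum is $\sqrt{\Phi_1/t}$. The two errors occur together when the best rule is negatively correlated with a crowd of otherwise independent rivals.

That situation is asymmetric, and the asymmetry shows in the covariance matrix, which is cheap to estimate. An algorithm can therefore favor the isolated rule by adding a bonus to its score.

No bonus helps in a symmetric situation, such as two equal crowds pushed in opposite directions by a common noise. If this noise accounts for a fraction $\rho$ of the variance, the error can reach
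$$\bigl(\sqrt{(1-\rho)N}+\sqrt{(1+3\rho)L}\bigr)/\sqrt{2t}.$$
The maximum over $\rho$ is $\sqrt{\Phi_0/t}$. We shall prove that, with suitable bonuses, no pattern of dependence is worse than two crowds.

## 3. The adaptive sampling algorithm

### 3.1. General rule selection problem

Examples $x$ are drawn independently from an unknown distribution, for instance the uniform distribution on a database. Each of the $n\ge2$ rules $h\in H$ gives $x$ a value $y_{h,x}\in[0,d]$. For a known $c$-Lipschitz function $F$, not necessarily monotone, and a sample $S$, let
$$U(h)=F(\mathrm E\,y_{h,x}),\qquad U(h,S)=F(\operatorname{avg}(y_{h,x}:x\in S)).$$
As in Domingo et al. (2002), we take $w=U(h_\star)/(cd)\in(0,1]$ and $\epsilon,\delta\in(0,1)$.

**Definition 1.** A rule is *acceptable* if $U(h)\ge(1-\epsilon)U(h_\star)$. An algorithm has *budget* $T(\cdot)$ if, on every instance, with probability at least $1-\delta$ it halts within $T(w)$ examples and outputs an acceptable rule.

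*Remark 1 (Normalization).* By rescaling we assume $c=d=1$, so $w=U(h_\star)$. For a sample of fixed size $t$, the Hoeffding bound gives
$$\Pr\{|U(h,S)-U(h)|>\alpha\}\le2e^{-2t\alpha^2}.\tag{2}$$
We write $\nu=4\max_h\operatorname{Var}(y_{h,x})\le1$.

*Remark 2 (The functions $\Phi$).* For $0\le\epsilon\le1$ define
$$\Phi_\epsilon(N,L)=\frac12\max_{0\le\rho\le1}\Bigl(\sqrt{(1-\rho)N}+\epsilon\sqrt L+\sqrt{\bigl((2-\epsilon)^2\rho+(1-\epsilon)^2(1-\rho)\bigr)L}\Bigr)^2 .\tag{3}$$
The bracket is concave in $\rho$. For $\epsilon=0$ its maximizer is $\max\{0,(9L-N)/(9L+3N)\}$, and for $\epsilon=1$ it is $L/(L+N)$. This gives the formulas of Section 1. Substitution also shows that
$$\Phi_0=\frac{(1+s)(L+sN)}{2s}\quad\text{for } s=\min\{1/3,\sqrt{L/N}\}.\tag{4}$$
Moreover,
$$\max\{2L,\tfrac12(\sqrt N+\sqrt L)^2\}\le\Phi_0\le\Phi_\epsilon\le\Phi_1\le\min\{\tfrac98\Phi_0,\ 2(N+L)\}.\tag{5}$$
For the first inequality, take $\rho=1$ and $\rho=0$. For the next two, note that the coefficient of $\sqrt L$ in (3) is $\epsilon+\|(\sqrt\rho,0)+(1-\epsilon)(\sqrt\rho,\sqrt{1-\rho})\|$, which is nondecreasing in $\epsilon$ by the triangle inequality. Finally, $\Phi_1\le2(N+L)$ is clear, and Cauchy–Schwarz gives $\Phi_1\le\frac34(3L+N)$, which settles $N\le9L$. For $N\ge9L$, use $\sqrt{N+L}-\sqrt N\le(\sqrt N+\sqrt L)/24$. At $N=3L$ the ratio $\Phi_1/\Phi_0$ equals $9/8$.

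### 3.2. Selection with bonuses

We first construct bonuses for Gaussian noise. For $b,z\in\mathbb R^H$ put
$$f_b(z)=\sum_{h\in H}e^{b_h}(e^{z_h}+e^{-z_h}).$$
Let $0<s\le1/3$, and let $Z\in\mathbb R^H$ be a centered Gaussian vector with largest coordinate variance $\sigma^2$. Define $R:\mathbb R^H\to\mathbb R^H$ by
$$R(b)_h=\frac1s\ln\mathrm E\bigl[f_b(Z)^se^{\pm sZ_h}\bigr].$$
The sign is immaterial because $f_b$ is even. Let $\kappa=\ln(2n)+(1+s)\sigma^2/2$ and $K=\lceil\kappa\rceil$. The *bonus vector* of $Z$ is the average of iterates
$$b=\frac1K\sum_{k=0}^{K-1}R^k(0).$$

We use the reverse hypercontractive inequality of Borell (1982). Write $\|\varphi\|_p=(\mathrm E\varphi^p)^{1/p}$. Let $W$ and $G$ be independent standard Gaussian vectors, and let $W'=\tau W+\sqrt{1-\tau^2}\,G$. If $\varphi>0$, if $q<p<1$ are nonzero, and if $\tau^2\le(1-p)/(1-q)$, then
$$\bigl\|\mathrm E[\varphi(W)\mid W']\bigr\|_q\ge\|\varphi(W)\|_p .\tag{6}$$

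**Lemma 2.** *For every covariance matrix of $Z$, every $h\in H$ and both signs, the bonus vector satisfies*
$$\mathrm E\bigl[f_b(Z)^se^{s(\pm Z_h-b_h)}\bigr]\le(2en)^se^{s(1+s)\sigma^2/2}.$$

**Proof:** The main step is to show that, for every $a\in\mathbb R^H$,
$$\|f_{R(a)}(Z)\|_{2/3}\le e^\kappa\|f_a(Z)\|_{2/3}.\tag{7}$$
Write $Z_h=\langle v_h,Y\rangle$ with $Y$ standard Gaussian and $|v_h|\le\sigma$. Regard $f=f_a$ and $f^+=f_{R(a)}$ as functions of $Y$. Since $R$ commutes with adding a constant to all coordinates, we may assume $\mathrm Ef^{2/3}=1$.

Let $W=(W_1,W_2,W_3)$ consist of three independent standard Gaussian vectors of the same dimension as $Y$. Take $W'$ as in (6) with $\tau=\sqrt3\,s$, and realize $Y$ as $-(W_1'+W_2'+W_3')/\sqrt3$. Then $\operatorname{Cov}(W_l,Y)=-sI$, so $(W_l+sY)_{l\le3}$ is independent of $Y$. Define
$$\Gamma(y)=\mathrm E\prod_{l=1}^3f(W_l+sY-sy)^{2/3},\qquad \varphi_v(W)=\prod_{l=1}^3f(W_l-sv)^{2/3}.$$
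By this independence, $\Gamma(Y+v)=\mathrm E[\varphi_v(W)\mid Y]$ for every $v$. In particular $\mathrm E\,\Gamma(Y)=1$.

Take $p=3s/2$ and $q=-1/2$. The condition for (6) reads $3s^2\le2/3-s$, which holds because $s\le1/3$. Since $Y$ is a function of $W'$, the conditional Jensen inequality and (6) give
$$\mathrm E\,\Gamma(Y+v)^{-1/2}\le\mathrm E\bigl[\mathrm E[\varphi_v\mid W']^{-1/2}\bigr]\le\|\varphi_v\|_p^{-1/2}=\bigl(\mathrm Ef(Y-sv)^s\bigr)^{-1/s}.\tag{8}$$
Recall that $\mathrm E[g(Y)e^{\langle v,Y\rangle}]=e^{|v|^2/2}\,\mathrm Eg(Y+v)$ for $g\ge0$. With $v$ ranging over the $2n$ vectors $\pm v_h$, this shows
$$f^+(y)=\sum_ve^{\langle v,y\rangle}e^{s|v|^2/2}\bigl(\mathrm Ef(Y-sv)^s\bigr)^{1/s}.$$
The same identity and (8) now yield
$$\mathrm E[f^+\Gamma^{-1/2}]\le\sum_ve^{(1+s)|v|^2/2}\le e^\kappa .$$
By Hölder's inequality, $\mathrm E(f^+)^{2/3}\le(\mathrm E[f^+\Gamma^{-1/2}])^{2/3}(\mathrm E\,\Gamma)^{1/3}\le e^{2\kappa/3}$. This proves (7).

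We have $\|f_0(Z)\|_{2/3}\le\mathrm Ef_0(Z)\le e^\kappa$. Also $\|f_a(Z)\|_{2/3}\ge e^{a_h}\|e^{Z_h}\|_{2/3}\ge e^{a_h}$ for all $a$ and $h$. Iterating (7) therefore gives $R^K(0)_h\le(K+1)\kappa$. Each coordinate of $R$ is convex, again by Hölder's inequality. Hence
$$R(b)_h\le\frac1K\sum_{k=1}^KR^k(0)_h=b_h+\frac{R^K(0)_h}K\le b_h+\kappa+1,$$
which is the claim. □

Next we pass from Gaussian to bounded noise by Lindeberg's replacement method. The error must be proportional to $s$ and independent of $n$.

**Lemma 3.** *Let $0<\lambda\le\eta\le1/10$. Let $\xi,\xi_1,\dots,\xi_t\in[-1,1]^H$ be i.i.d. centered vectors. Let $G$ be a centered Gaussian vector with variances at most $1$, whose covariances differ from those of $\xi$ by at most $\eta$ entrywise. For any $b$, $h$ and sign, the function $\psi(z)=f_b(z)^se^{\pm sz_h}$ satisfies*
$$\mathrm E\,\psi\bigl(\lambda(\xi_1+\dots+\xi_t)\bigr)\le e^{15st\lambda^2\eta}\,\mathrm E\,\psi(\lambda\sqrt t\,G).$$

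**Proof:** Fix $z$. Give each of the $2n$ linear forms $\ell(u)=\pm u_g$, $g\in H$, a probability $p_\ell$ proportional to $e^{b_g+\ell(z)}$. Define the following functions of $u$:
$$\bar\ell=\sum p_\ell\ell,\quad D_\ell=\ell-\bar\ell,\quad B=s(\bar\ell\pm u_h),\quad A=\sum p_\ell(e^{D_\ell}-1-D_\ell)\ge0 .$$
Then $\psi(z+u)/\psi(z)=e^B(1+A)^s$. Put $Q=e^B(1+sA)=(1-s)e^B+s\sum p_\ell e^{B+D_\ell}$. Taylor's theorem gives
$$Q-\tfrac s2e^BA^2\le\psi(z+u)/\psi(z)\le Q.\tag{9}$$

Let $m$ be a linear form whose coefficients have $\ell_1$-norm at most $a\le8/3$. Since $e^r\le1+r+r^2/2+|r|^3/4$ for $|r|\le1$,
$$\mathrm Ee^{m(\lambda\xi)}-\mathrm Ee^{m(\lambda G)}\le\lambda^2\eta\,(a^2/2+a^3/4).$$
For $B$ we may take $a=2s$, and the bracket is at most $s$. For $B+D_\ell$ we may take $a=8/3$, and it is at most $9$. Thus $\mathrm EQ(\lambda\xi)-\mathrm EQ(\lambda G)\le10s\lambda^2\eta$.

At $u=\lambda G$, the variables $B$ and $D_\ell$ are Gaussian with standard deviations at most $\lambda$ and $2\lambda$. By convexity, $A^2\le\frac14\sum p_\ell D_\ell^4e^{2|D_\ell|}$. Cauchy–Schwarz then gives
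$$\mathrm E[e^BA^2]\le\tfrac14\sqrt{105}\,(2\lambda)^4\,(2e^{50\lambda^2})^{1/2}\le75\lambda^4\le7.5\lambda^2\eta .$$
Also $\mathrm E\psi(z+\lambda G)\ge\psi(z)\,\mathrm Ee^B\ge\psi(z)$. Combining these bounds with (9),
$$\mathrm E\psi(z+\lambda\xi)\le(1+15s\lambda^2\eta)\,\mathrm E\psi(z+\lambda G)\quad\text{for every }z.$$
Now replace $\xi_1,\dots,\xi_t$ one at a time by independent copies of $G$. □

We can now define the selection procedure. It has parameters $\eta\in(0,1/10]$ and $L'\ge1$. Let $\Phi_0'=\Phi_0(N,L')$ and $s=\min\{1/3,\sqrt{L'/N}\}$.

The *pilot sample* consists of $\lceil(2N+L')/(2\eta^2)\rceil$ independent pairs $(x,x')$. Let $\widehat\Sigma_{gh}$ be the average over these pairs of $\frac12(y_{g,x}-y_{g,x'})(y_{h,x}-y_{h,x'})$. The matrix $\widehat\Sigma$ is positive semidefinite. Call the pilot *accurate* if every entry is within $\eta$ of the true covariance, and put $V=\max_h\widehat\Sigma_{hh}+30\eta$.

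For a fresh sample $S$ of size $t$, set
$$\Delta(t)=\sqrt{4V\Phi_0'/t},\qquad\lambda=\frac{\Delta(t)}{(1+s)V}.$$
Let $b$ be the bonus vector of a Gaussian vector with covariance $\lambda^2t\widehat\Sigma$. The procedure $\mathrm{Select}(S)$ returns a rule maximizing $U(h,S)+b_h/(\lambda t)$.

**Lemma 4.** *The pilot is accurate with probability at least $1-2e^{-L'}$. Given an accurate pilot, $4V\le\nu+124\eta$, and for each fixed $t\ge\Phi_0'/\eta^3$,*
$$\Pr\{U(\mathrm{Select}(S))<U(h_\star)-\Delta(t)\}\le4e^{-L'}.$$

**Proof:** Each of the $n^2$ entries of $\widehat\Sigma$ is an average of unbiased estimates lying in $[-\frac12,\frac12]$. The Hoeffding bound gives the first claim, and the second is immediate.

For the third, note that $\lambda^2\le4\Phi_0'/(Vt)\le\eta^2$. Let $\xi_i$ be the centered vector of values of the $i$th example, and let $z=\lambda\sum_i\xi_i$. Then $|U(h,S)-U(h)|\le|z_h|/(\lambda t)$. If a rule $g$ with $U(g)<U(h_\star)-\Delta(t)$ is selected, then
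$$\lambda t\Delta(t)<|z_g|+b_g+|z_{h_\star}|-b_{h_\star}\le\ln f_b(z)+|z_{h_\star}|-b_{h_\star}.$$
Multiply by $s$, exponentiate, and apply Markov's inequality with Lemmas 3 and 2 for both signs. The probability of this event is at most
$$2(2en)^s\exp\Bigl(-s\lambda t\Delta(t)+\tfrac12s(1+s)\lambda^2tV\Bigr)=2(2en)^s\exp\Bigl(-\frac{2s\Phi_0'}{1+s}\Bigr).$$
By (4), this equals $2(2e)^se^{-L'}\le4e^{-L'}$. □

Taking $\eta=\sqrt\Delta$, $L'=\ln(6/\delta)$ and $t=\lceil\max\{4V/\Delta^2,\eta^{-3}\}\Phi_0'\rceil$ gives a result for additive accuracy.

**Corollary 5.** *For $0<\Delta\le1/100$, with probability at least $1-\delta$, this procedure finds a rule with $U(h)\ge U(h_\star)-\Delta$ from at most $(\nu+O(\sqrt\Delta))\,\Phi_0(N,L+\ln6)/\Delta^2$ examples. The implied constant is absolute.*

*Remark 3 (Computation).* Our cost measure is the number of examples. Computing the bonuses takes $O(n(N+L'))$ Gaussian expectations and no data beyond the pilot.

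### 3.3. Adaptive selection algorithm

Figure 1 shows the algorithm. The slack $\gamma\in(0,1]$ can be chosen freely. We set $\eta=\gamma/124$, let $J$ be the least positive integer with $(1+\eta)^J\ge16(J+1)/\eta^2$, and put $L'=\ln(12(J+1)/\delta)$. Note that $J\ge1/\eta$ and $L'\ge2$.

The checkpoints are $t_1=\lceil\Phi_0'/\eta^3\rceil$ and $t_{k+1}=\lceil(1+\eta)t_k\rceil$, so $1+\eta\le t_{k+1}/t_k\le1+2\eta$. At checkpoint $k$ we use the widths
$$\alpha_k=\sqrt{\frac{L'}{2t_k}},\qquad\alpha_k'=\sqrt{\frac{L'+N}{2t_k}},\qquad\beta_k=\sqrt{\frac{L'+N+(1+\eta)\ln k}{2t_k}},$$
and the thresholds
$$\theta_k^{\rm lead}=\frac{\alpha_k'+(1-\epsilon)\alpha_k}\epsilon,\qquad\theta_k^{\rm bonus}=\alpha_k'+\frac{\Delta(t_k)}\epsilon,$$
$$\theta_k=\max\bigl\{(1+\eta)\beta_k,\ \min\{\theta_k^{\rm lead},\theta_k^{\rm bonus}\}\bigr\}.$$

> **Algorithm** BonusSelect$(H,\epsilon,\delta,\gamma)$
>
> 1. Draw the pilot sample and compute $\widehat\Sigma$ and $V$. Set $S\leftarrow\emptyset$ and $k\leftarrow0$.
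> 2. Set $k\leftarrow k+1$. Add fresh examples to $S$ until it has $t_k$ of them.
> 3. Set $M_k\leftarrow\max_hU(h,S)$. If $M_k<\theta_k$, go to step 2.
> 4. If $M_k\ge\theta_k^{\rm lead}$, output the leader. Otherwise output $\mathrm{Select}(S)$.

*Figure 1.* The algorithm BonusSelect.

The width $\beta_k$ is the only one that pays for all checkpoints, and it is never divided by $\epsilon$. Its role is to confine the stopping time to $J+1$ checkpoints. Let $k_\star$ be the least $k$ with $\theta_k+\alpha_k\le w$. We first prove reliability.

**Theorem 6.** *With probability at least $1-\delta$, the pilot is accurate, BonusSelect halts by checkpoint $k_\star$, and its output is acceptable.*

**Proof:** Condition on an accurate pilot. This fixes all thresholds and $k_\star$. Let $S_k$ consist of the first $t_k$ examples of an infinite fresh sequence. Let $\mathcal K=\{k\ge1:k_\star-J\le k\le k_\star\}$. Consider the following events.

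1. $|U(h,S_k)-U(h)|\le\beta_k$ for all $h$ and all $k\ge1$.
2. For all $k\in\mathcal K$, we have $|U(h_\star,S_k)-w|\le\alpha_k$, and $|U(h,S_k)-U(h)|\le\alpha_k'$ for all $h$.
3. For all $k\in\mathcal K$, we have $U(\mathrm{Select}(S_k))\ge w-\Delta(t_k)$.

By (2) and Lemma 4, the total failure probability, including that of the pilot, is at most
$$\bigl(2+2(1+1/\eta)+8(J+1)\bigr)e^{-L'}\le\delta .$$
Assume that all three events hold. Then $M_{k_\star}\ge w-\alpha_{k_\star}\ge\theta_{k_\star}$, so the algorithm halts at some $k\le k_\star$.

At that checkpoint, $\theta_k\le M_k\le w+\beta_k\le w+\theta_k/(1+\eta)$. Hence $\theta_k\le2w/\eta$. From $k$ to $k+J$, the numerator under the root in $\beta_k$ grows by a factor at most $1+\ln(1+J)\le J+1$. The other two thresholds are proportional to $t_k^{-1/2}$. Therefore
$$\theta_{k+J}\le\sqrt{(J+1)(1+\eta)^{-J}}\;\theta_k\le\eta\theta_k/4\le w/2 .$$
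Since $\alpha_{k+J}\le\theta_{k+J}$, we get $k_\star\le k+J$. Thus $k\in\mathcal K$.

If the output $h$ is the leader, then $M_k\ge\theta_k^{\rm lead}$, and so
$$U(h)\ge M_k-\alpha_k'\ge(1-\epsilon)(M_k+\alpha_k)\ge(1-\epsilon)w .$$
Otherwise $M_k\ge\theta_k^{\rm bonus}$, so $w\ge M_k-\alpha_k'\ge\Delta(t_k)/\epsilon$. The third event then gives $U(h)\ge(1-\epsilon)w$. □

Next we estimate the number of examples.

**Theorem 7.** *There is a constant $C$, depending only on $\gamma$, such that on the event of Theorem 6 BonusSelect uses at most*
$$\frac{1+\gamma}{w^2}\max\left\{\min\Bigl\{\frac{\Phi_1}{\epsilon^2},\ \Bigl(\frac{\sqrt{(\nu+\gamma)\Phi_0}}\epsilon+\sqrt{\Phi_1}\Bigr)^2\Bigr\},\ \Bigl(\sqrt{\frac\Lambda2}+\sqrt{\Phi_1}\Bigr)^2\right\}+C\ln\frac n\delta$$
*examples, where $\Phi_0$ and $\Phi_1$ are evaluated at $(N,L+C)$.*

**Proof:** We have $L'=L+O_\gamma(1)$. The last term covers the pilot and $t_1$, so assume $k=k_\star-1\ge1$. Then $t_{k_\star}\le(1+2\eta)t_k$ and $\theta_k+\alpha_k>w$. Write $\Phi_1'=\Phi_1(N,L')$, so that $\alpha_k+\alpha_k'=\sqrt{\Phi_1'/t_k}$.

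Suppose first that $\theta_k=\min\{\theta_k^{\rm lead},\theta_k^{\rm bonus}\}$. Then
$$w\sqrt{t_k}<\min\Bigl\{\sqrt{\Phi_1'}/\epsilon,\ \sqrt{4V\Phi_0'}/\epsilon+\sqrt{\Phi_1'}\Bigr\},$$
and $4V\le\nu+\gamma$ by Lemma 4. This gives the first term of the maximum.

Otherwise $\theta_k=(1+\eta)\beta_k$, and
$$w^2t_k<(1+\eta)^3\,\Phi_1(N+\ln k,L').\tag{10}$$
By (5), the right side is at most $3(N+L'+\ln k)\le t_1k$. Hence $(1+\eta)^{k-1}<k/w^2$. This implies $k=O_\gamma(\ln(e/w))$, that is, $\ln k\le\Lambda+O_\gamma(1)$. Substituting in (10) gives $w^2t_k\le(1+\eta)^3(\sqrt{\Lambda/2}+\sqrt{\Phi_1})^2$. Finally, $(1+2\eta)(1+\eta)^3\le1+\gamma$. □

**Corollary 8.** *If $\epsilon\to0$ and $n/\delta\to\infty$, and $\gamma\to0$ slowly enough, then BonusSelect has budget (1), uniformly in $w\in(0,1]$.*

**Proof:** First fix $\gamma$. The functions $\Phi_0,\Phi_1$ are continuous, homogeneous of degree one, and of order $N+L\to\infty$. So replacing $L$ by $L+C$ changes them by a factor $1+o(1)$. Both $\Phi_1$ and $C\ln(n/\delta)$ are $o(\Phi_0/\epsilon^2)$. Since $\nu\le1$, Theorem 7 gives (1) up to a factor $(1+\gamma)^2+o(1)$, with an error term independent of $w$. Now let $\gamma$ decrease slowly. □

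## 4. Optimality of the sample size

In this section $\delta\le1/4$ and $F(y)=y-1/2$. Examples are vectors in $[0,1]^n$, and the rules are their coordinates. The lower bounds for general algorithms also hold for values in $\{0,1\}$, since an algorithm for that case can be run on randomly rounded values.

We use Kolmogorov's exponential bounds (see Stout, 1974, Section 5.2). Suppose $S$ is a sum of independent, centered, uniformly bounded variables with total variance $v$. If $z\to\infty$ and $z^2=o(v)$, then
$$\Pr\{S\ge z\sqrt v\}=e^{-(1+o(1))z^2/2}.\tag{11}$$

We now construct the two crowds of Section 2. Split $H$ into two halves whose sizes differ by at most one, and fix $\rho\in[0,1]$. Under the distribution $P$, a vector $x\in\{-1,1\}^H$ has one of two types. With probability $\rho$ it is *common*: one fair sign is copied to the first half, and its negative to the second. Otherwise it is *private*: all signs are fair and independent.

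For a half $A$, a rule $i\in A$, constants $p,q\ge0$ and a sample size $T$, put
$$g=p\sqrt{2\rho L/T},\qquad a=(\sqrt N+q\sqrt L)\sqrt{2(1-\rho)/T}.$$
Define $P_{A,i}$ by making two changes to $P$. The common sign on $A$ gets mean $g/\rho$, and the private sign of $i$ gets mean $a/(1-\rho)$. A change is omitted if its type has probability zero. Under $P_{A,i}$, the mean of $x_h$ is $g+a$ for $h=i$, is $g$ on the rest of $A$, and is $-g$ outside $A$.

**Lemma 9.** *Let $p^2+q^2<1$. Suppose $L\to\infty$, $T/L\to\infty$, and $N/L$ has a finite limit. Let $E$ be an event determined by $T$ examples and independent random choices, with $P(E)\ge1/4$. Then eventually, for each half $A$, some $i\in A$ has $P_{A,i}(E)>\delta$.*

**Proof:** Include the types in the sample space. With $P$-probability $1-o(1)$, the following statements hold.

- There are $(\rho+o(1))T$ common examples.
- The sum of the common signs is $o(\sqrt{LT})$ in absolute value.
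- Some $i\in A$ has private sum at least $\sqrt{2(1-\rho)NT}-o(\sqrt{LT})$.

The first two follow from Chebyshev's inequality, as does the third if $N/L\to0$ or $\rho=1$. Otherwise, condition on the types and apply (11) to the $|A|\ge n/3$ independent private sums.

If $m$ signs have sum $S$, the log-likelihood ratio of mean $\theta$ against mean zero is $S\operatorname{artanh}\theta+\frac m2\ln(1-\theta^2)$. Our biases tend to zero. So for the rule $i$ above,
$$\ln\frac{dP_{A,i}}{dP}\ge-p^2L+2\sqrt N(\sqrt N+q\sqrt L)-(\sqrt N+q\sqrt L)^2-o(L)=N-(p^2+q^2)L-o(L).$$
Hence $\sum_{i\in A}P_{A,i}(E)\ge(\frac14-o(1))\,n\,e^{-(p^2+q^2+o(1))L}>n\delta$. □

**Theorem 10.** *Along any sequence of parameters with $n/\delta\to\infty$, the following hold.*

*(a) If $w\to0$, every budget satisfies $T(w)\ge(1-o(1))\,\Phi_\epsilon/(\epsilon w)^2\ge(1-o(1))\,\Phi_0/(\epsilon w)^2$.*

*(b) Suppose that on every instance, with probability at least $1-\delta$, an algorithm uses at most $T$ examples and returns a rule with $U(h)\ge U(h_\star)-\Delta$. If $\Delta\to0$, then $T\ge(1-o(1))\,\Phi_0/\Delta^2$.*

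*(c) If the algorithm in (b) returns the leader of a sample of size $T$, and $N/L$ has a limit in $(0,\infty)$, then $T\ge(1-o(1))\,\Phi_1/\Delta^2$.*

**Proof:** (a) Suppose $T(w)\le(1-\gamma)^2\Phi_\epsilon/(\epsilon w)^2$ along a subsequence, for a fixed $\gamma\in(0,1/4)$. Let $T$ be the integer part of the right side, and put $\omega=1-\gamma/2$. Then $T/(N+L)\to\infty$, and
$$\sqrt{\Phi_\epsilon/T}=(1+o(1))\,\epsilon w/(1-\gamma)<2w.\tag{12}$$
We may assume that $\epsilon$ converges and that $N/L$ converges in $[0,\infty]$. We use the values $y_h=\frac12+u+c_0x_h$, where $c_0=\frac12-w$. These lie in $[0,1]$ if $|u|\le w$, and $U(h)=u+c_0\mathrm Ex_h$.

*Case 1: the limit of $N/L$ is finite.* Let $\rho$ maximize (3) for the limiting values of $\epsilon$ and $N/L$. Put
$$m=\sqrt{2/T}\,\bigl(\sqrt{(1-\rho)N}+\omega\sqrt L\bigr),\qquad u=w-c_0m .$$
By (5) and (12), $|u|\le w$. Run the algorithm under $P$.

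For $(p,q)=\omega(\sqrt\rho,\sqrt{1-\rho})$ we have $g+a=m$, so every $P_{A,i}$ has best utility $w$. Under each of them, the algorithm runs past $T$ examples with probability at most $\delta$. By Lemma 9, under $P$ it must halt within $T$ examples with probability at least $3/4$. Thus there is a half $A$ such that, with $P$-probability at least $1/4$, it halts within $T$ examples with an output outside $A$.

Keep the same $u$. Now take $(p,q)$ of length $\omega$, parallel to the limit of $((2-\epsilon)\sqrt\rho,(1-\epsilon)\sqrt{1-\rho})$. By Lemma 9, under some $P_{A,i}$ the output lies outside $A$ with probability greater than $\delta$. This is a valid instance, since by (5) and (12) its best utility is
$$u+c_0(g+a)\ge w-\sqrt{L/2T}>0 .$$
For $h\notin A$,
$$(1-\epsilon)U(i)-U(h)=c_0\bigl(\epsilon m+(2-\epsilon)g+(1-\epsilon)a\bigr)-\epsilon w\ge(\omega-o(1))\sqrt{\Phi_\epsilon/T}-\epsilon w>0 .$$
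So no rule outside $A$ is acceptable, a contradiction.

*Case 2: $N/L\to\infty$.* Here $\Phi_\epsilon=(1+o(1))N/2$. Let $P$ make all signs fair and independent. Let $P_i$ give $x_i$ mean $a=\omega\sqrt{2N/T}$ instead, and put $u=w-c_0a$. By (12), $\epsilon w<c_0a<2w$. Hence under $P_i$ the best utility is $w$ and only $i$ is acceptable.

Under $P_i$, the log-likelihood ratio of $T$ examples against $P$ has mean $(\omega^2+o(1))N$ and variance $O(N)$. It is therefore at most $\omega N$ with probability $1-o(1)$. Let $E_i$ be the event of halting within $T$ examples with output $i$. These events are disjoint, so
$$\frac34\le\frac1n\sum_iP_i(E_i)\le o(1)+n^{\omega-1}\sum_iP(E_i)=o(1),$$
a contradiction.

(b) Take $T=\lfloor(1-\gamma)^2\Phi_0/\Delta^2\rfloor$ and $y_h=(1+x_h)/2$, and force an output after $T$ examples. In Case 1, only the second application of Lemma 9 is needed, with $\epsilon=0$. Rules outside $A$ then fall short of the best by $(2g+a)/2\ge(\omega-o(1))\sqrt{\Phi_0/T}>\Delta$. In Case 2, the gap is $a/2>\Delta$ and the argument is unchanged.

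(c) Suppose $T\le(1-\gamma)^2\Phi_1/\Delta^2$ along a subsequence. By (b), $T/L\to\infty$. With $\omega=1-\gamma/2$, put $\tau=\sqrt{L/(L+N)}$ and $D=2\omega^2\sqrt{\Phi_1/T}>2\Delta$. Let $x_1$ be a sign of mean $D$. Given $x_1$, let the other signs be independent with mean $-\tau(x_1-D)$. With $y_h=(1+x_h)/2$, only rule 1 is within $\Delta$ of the best.

By (11), with probability $e^{-(\omega^2+o(1))L}>2\delta$, the sample average of $x_1$ is at most
$$D-\omega\sqrt{2L/T}<\omega\sqrt{2(L+N)/T}.$$
Condition on any such sequence of values of $x_1$. The other averages are independent, with means at least $\tau\omega\sqrt{2L/T}$ and variances $(1-\tau^2+o(1))/T$. By (11), with probability $1-o(1)$ one of them is at least
$$\omega\bigl(\tau\sqrt{2L}+\sqrt{2(1-\tau^2)N}\bigr)/\sqrt T=\omega\sqrt{2(L+N)/T}.$$
So the leader is wrong with probability greater than $\delta$. □

The last bound follows the idea of Farrell (1964). It concerns the scales $w_k=(\ln K)^{-k}$ for $1\le k\le K$. At all of them, $\Lambda\le(1+o(1))\ln K$ as $K\to\infty$.

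**Theorem 11.** *Fix $\gamma\in(0,1)$, and let $K$ be sufficiently large in terms of $\gamma$. For all $n\ge2$, $\epsilon\in(0,1)$ and $\delta\le1/4$, every budget satisfies*
$$T(w_k)>(1-\gamma)\frac{\ln K}{2w_k^2}$$
*for all but at most $3K^{1-\gamma/2}$ values of $k\le K$.*

**Proof:** For $0\le k\le K$, let $m_k$ be the integer part of the right side, with $w_0=1$. Let $E_k$ be the event that the algorithm halts after more than $m_{k-1}$ and at most $m_k$ examples. Under $Q$, all values are independent fair bits. Under $Q_{k,i}$, bit $i$ has mean $\frac12+w_k$ instead, so only rule $i$ is acceptable.

Suppose the inequality fails at $k$. Since $m_{k-1}w_k^2\le1/\ln K$, Pinsker's inequality shows that the laws of the first $m_{k-1}$ examples under $Q_{k,1}$ and $Q_{k,2}$ are at total variation distance $o(1)$. So under $Q_{k,1}$, the algorithm outputs rule 1 within $m_{k-1}$ examples with probability at most $\delta+o(1)$. It does so within $m_k$ examples with probability at least $1-\delta$. Hence $Q_{k,1}(E_k)\ge\frac12-o(1)$.

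Under $Q_{k,1}$, the log-likelihood ratio of $m_k$ examples against $Q$ has mean $(1-\gamma+o(1))\ln K$ and variance $O(\ln K)$. It is at most $(1-\gamma/2)\ln K$ with probability $1-o(1)$. Therefore $Q(E_k)\ge\frac13K^{-(1-\gamma/2)}$. The events $E_k$ are disjoint, and the claim follows. □

## 5. Applications

*Decision stumps.* Domingo et al. (2002) select weak hypotheses for boosting with $F(y)=y-1/2$ and $\epsilon=1/2$. Fix $\delta$, and let $n\to\infty$ and $w\to0$ with $\Lambda=o(\ln n)$. The leading term of their proved bound is at least $8\ln n/w^2$. Theorem 7 gives $2(1+\gamma+o(1))\ln n/w^2$, and by Theorem 10(a) the constant 2 cannot be improved for general rule sets.

*Learning a finite class.* The textbook sample size for choosing one of $n$ classifiers with excess error at most $\Delta$ is $2\ln(2n/\delta)/\Delta^2$. Let $\Delta\to0$ and $n/\delta\to\infty$, with $\delta\le1/4$. By Corollary 5 and Theorem 10(b), the exact worst-case requirement for learners that output a member of the class is $(1+o(1))\Phi_0/\Delta^2$. In particular, $(2+o(1))\ln(n^{1/3}/\delta)/\Delta^2$ examples always suffice. At $n=\delta^{-3}$ the optimum is asymptotically $4L/\Delta^2$, whereas empirical risk minimization needs $4.5L/\Delta^2$ by Theorem 10(c).

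## 6. Concluding remarks

We have determined the optimal sample size of General Rule Selection at high accuracy, as a function of the number of rules, the confidence and the unknown best utility. For fixed $\epsilon\in(0,1)$ and comparable $N$ and $L$, we have only placed the leading numerator between $\Phi_\epsilon$ and $\Phi_1$. Its exact value in that range remains open. We have not optimized the lower-order terms or the computation of the bonuses, and we have not run experiments. A practical implementation would need further work on both.
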